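# Metastability of Stochastic Approximation under Long-Range Dependent Noise: A Large-Deviations Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation (SA) with a small constant stepsize stays near one root of its operator for a long time and then moves to another. For independent light-tailed noise, Freidlin–Wentzell theory says how long this takes and which roots are favored. That theory rests on the Markov property, which long-range dependent (LRD) noise destroys. We prove its two central theorems for fractional Gaussian noise, for every Hurst index $H\in(0,1)$ and in every dimension. They are an Arrhenius law for the time to leave a basin and a large deviation principle for the long-run distribution. Both also hold for differential equations driven by fractional Brownian motion. The proofs subtract an exponential average of the noise from the iterate. As an application, we show that stochastic gradient descent (SGD) under LRD noise favors sharp minima and can concentrate on an arbitrarily shallow one.

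## I. Introduction

Many SA schemes seek a zero of an operator that has several. Examples are SGD on a nonconvex objective and gradient play in a game with multiple equilibria. The noise then decides the outcome. One wants to know how long the iterates stay near a given zero and where they spend most of their time.

Two noise models are well understood. For **independent light-tailed noise**, escape times are exponential in the inverse stepsize, and isotropic Gaussian noise selects the deepest minimum [3]–[5]. For **heavy-tailed noise**, escape times are polynomial and wide minima are favored [6], [7].

For **long-range dependent noise**, both questions have remained open for nonlinear dynamics, to our knowledge. An iterate that returns to a zero does not start afresh, because the noise that moved it continues to act.

Chandak, Yadav, Özgür, and Bambos [1] recently obtained mean square bounds under LRD noise for strongly monotone operators, which have a single zero. They subtract an averaged noise sequence from the iterate, so that randomness enters only through that average. We use this device to study rare transitions between several zeros.

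### A. Our Contributions

Let $\beta$ be the stepsize and let the noise be fractional Gaussian noise (fGn) with Hurst index $H$.

- **Exit times (Theorem 1).** The time to leave a basin is $\exp((V+o(1))/\beta^{2-2H})$, in probability and in mean. The constant $V$ is the minimum of an explicit nonlocal action.
- **Long-run distribution (Theorem 2).** The occupation measure satisfies a large deviation principle whose rate is given by a spanning-tree formula. This is our main result.
- **Selection of minima (Theorem 3).** For $H>1/2$ and two wells of the same shape, SGD selects the well with the larger value of $\text{depth}\times\text{curvature}^{2H-1}$.

The zeros may be degenerate, and the operator need not be a gradient.

### B. Related Work

SA under LRD noise was introduced in [2], which proves convergence, and [1] gives rates. Neither treats transitions between zeros.

For white noise, Theorems 1 and 2 are due to Freidlin and Wentzell [3, Chs. 4 and 6], who also discuss exit problems for some non-white Gaussian perturbations. Discrete-time and SGD versions appear in [4], [5].

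For fractional noise, large deviations on a fixed time interval are known [11], as are concentration bounds near a stable state [12]. These do not determine the behavior on exponentially long time scales. For linear drift the process is Gaussian, and extreme value theory applies [22]. Lucchi et al. [8] proposed fractional noise for escaping local minima and analyzed escape for the fractional Ornstein–Uhlenbeck process. Physicists have studied escape and stationary tails by simulation and by formal optimal-path calculations [9], [10]. Convergence to a stationary law is proved in [13], [14], without identifying where that law concentrates.

Besides [1], we borrow two ideas. Subtracting a fractional Ornstein–Uhlenbeck process is also used to construct stationary solutions of contractive equations [15]. Identifying a subsequential rate function through balance equations follows Puhalskii's approach to invariant measures [16].

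### C. Outline and Notation

Section II sets up the model and Section III states the results. Section IV reduces them to five lemmas. Section V gives applications and Section VI concludes. All proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2(\mathbb R)$ norm, and $\hat v(\omega)=\int e^{-i\omega t}v(t)\,dt$. The $C^H$ norm is the supremum norm plus the $H$-Hölder seminorm. The constant $C$ may change from line to line.

Laws $\nu_\epsilon$ satisfy a large deviation principle (LDP) with rate $I$ if $I$ has compact level sets and, for all open $O$ and closed $E$,
$$\liminf_{\epsilon\to0}\epsilon^2\log\nu_\epsilon(O)\ge-\inf_OI,\qquad \limsup_{\epsilon\to0}\epsilon^2\log\nu_\epsilon(E)\le-\inf_EI .$$
A quantity $p_\epsilon$ is *negligible* if $\epsilon^2\log p_\epsilon\to-\infty$.

## II. Problem Formulation

Fix $x_0\in\mathbb R^d$ and consider
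$$x_{k+1}=x_k-\beta\,(F(x_k)+\eta_k).\tag{1}$$

**Assumption 1.** The operator $F$ is $L$-Lipschitz, its zero set $\mathcal Z$ is finite, and $\langle F(x),x\rangle\ge\mu\|x\|^2-C_0$ for some $\mu,C_0>0$. There is a $C^1$ function $f$ with $\langle\nabla f(x),F(x)\rangle>0$ for all $x\notin\mathcal Z$.

The last condition holds for every gradient $F=\nabla f$. It also holds for strongly monotone operators, with $f$ the squared distance to the zero.

**Assumption 2.** The coordinates of $\{\eta_k\}$ are independent unit-variance fGn sequences with Hurst index $H\in(0,1)$.

The noise is LRD when $H>1/2$ and negatively correlated when $H<1/2$. Put
$$\epsilon=\beta^{1-H}.$$
By self-similarity we may take $-\beta\eta_k=\epsilon(B_{(k+1)\beta}-B_{k\beta})$, where $B$ is a standard two-sided fractional Brownian motion. Then $x_k=x(k\beta)$, where
$$x(t)=x_0-\int_0^tF(x(\underline s))\,ds+\epsilon B_t,\qquad \underline s=\beta\lfloor s/\beta\rfloor .\tag{2}$$
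We set $x(t)=x_0$ for $t<0$.

Our proofs also cover $\underline s=s$ with $\epsilon\to0$ as a free parameter. In that case we read $\beta=0$ in the estimates, and (2) is
$$dx=-F(x)\,dt+\epsilon\,dB_t .\tag{3}$$

## III. Action Functional and Results

### A. The Fractional Action

Let $c_H=\Gamma(2H+1)\sin(\pi H)$. Let $\mathcal H$ be the homogeneous Sobolev space $\dot H^{H-1/2}(\mathbb R;\mathbb R^d)$, that is, the completion of $C_c^\infty$ under
$$\|v\|_{\mathcal H}^2=\frac1{2\pi c_H}\int|\omega|^{2H-1}\|\hat v(\omega)\|^2d\omega .$$
Its elements are tempered distributions.

A *path* is a bounded continuous $x:\mathbb R\to\mathbb R^d$ whose *forcing* $v=\dot x+F(x)$ lies in $\mathcal H$. Its *action* is
$$\mathcal S(x)=\tfrac12\|\dot x+F(x)\|_{\mathcal H}^2 .$$
For $H=1/2$ this is the Freidlin–Wentzell action. We will see that every path has limits $x(\pm\infty)\in\mathcal Z$. For $a,b\in\mathcal Z$ and $y\in\mathbb R^d$, define
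$$V(a,y)=\inf\{\mathcal S(x):x(-\infty)=a,\ x(0)=y\},$$
$$Q(a,b)=\inf\{\mathcal S(x):x(-\infty)=a,\ x(+\infty)=b\}.$$
Thus $V$ is the cost of *visiting* a point and $Q$ is the cost of *settling* at a zero. For white noise the two agree on $\mathcal Z$. Here we keep them separate, because switching off a forcing can increase a nonlocal action.

### B. Exit Times

Let $\tau=\min\{k:x_k\notin D\}$. For (3), let $\tau=\inf\{t\ge0:x(t)\notin D\}$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $D\ne\mathbb R^d$ be an open set that equals the interior of its closure and contains exactly one zero $a$. Suppose the solution of $\dot x=-F(x)$ from $x_0$ stays in $D$ and converges to $a$. Put $V_D=\inf_{y\notin D}V(a,y)$. Then, as $\epsilon\to0$,*
$$\epsilon^2\log\tau\to V_D\ \text{ in probability},\qquad \epsilon^2\log\mathbb E[\tau]\to V_D .$$

The set $D$ may be unbounded and may have zeros on its boundary, so it can be an entire basin of attraction.

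### C. Long-Run Distribution

An *$a$-tree* assigns one arrow $b\to b'$ to each $b\in\mathcal Z\setminus\{a\}$, in such a way that the arrows lead from every zero to $a$. Define
$$M(a)=\min_{a\text{-trees}}\ \sum_{b\to b'}Q(b,b'),\qquad m(a)=M(a)-\min_{b}M(b).\tag{4}$$
Let $\nu_\epsilon=\frac1n\sum_{k<n}\mathbb P(x_k\in\cdot)$. For (3), let $\nu_\epsilon=\frac1n\int_0^n\mathbb P(x(t)\in\cdot)\,dt$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the horizon $n=n(\epsilon)$ satisfy $\epsilon^2\log n\to\infty$. Then $\nu_\epsilon$ satisfies an LDP with rate*
$$I(y)=\min_{a\in\mathcal Z}\ \{m(a)+V(a,y)\}.$$

Suppose the law of the iterate converges in total variation, for which [13], [14] give sufficient conditions. Then the limit law satisfies the same LDP, since $n$ can be chosen to make its distance from $\nu_\epsilon$ negligible.

## IV. Proof Outlines

### A. Why Does the Classical Argument Fail?

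The proof in [3] cuts the trajectory at its visits to small balls around the zeros. By the strong Markov property, these visits form a Markov chain, and (4) describes its stationary law. Under fGn there is no such chain. The action also fails to add over consecutive time intervals, so optimal paths cannot simply be joined.

The recursion in [1] needs no Markov property. However, it uses a global contraction, which cannot exist when there are two zeros.

### B. Proof Technique

We keep the change of variables from [1]. Define the averaged noise and the auxiliary iterate by
$$U_t=\int_0^\infty e^{-s}(B_t-B_{t-s})\,ds,\qquad z(t)=x(t)-\epsilon U_t .$$
The process $U$ is stationary and satisfies $dU=-U\,dt+dB$.

By the Mandelbrot–Van Ness representation [18], there is a two-sided Brownian motion $W$ with
$$U_t=\int_{-\infty}^tg(t-r)\,dW_r,\qquad g(t)=\frac{\sqrt{c_H}}{\Gamma(H+\frac12)}\int_0^\infty e^{-s}\Big(t_+^{H-\frac12}-(t-s)_+^{H-\frac12}\Big)ds .$$
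We have $g(t)=O(t^{H-3/2})$ at infinity and $\hat g(\omega)=\sqrt{c_H}\,(i\omega)^{1/2-H}/(1+i\omega)$. Hence
$$g\in L^2,\qquad \|g\mathbf 1_{[R,\infty)}\|_2\le CR^{H-1},\qquad \|g(\cdot+t)-g\|_2\le C|t|^H .\tag{5}$$
The processes $x$ and $U$ are adapted to the filtration $\mathcal F_t$ generated by the increments of $W$ up to time $t$.

**Lemma 1.** *For $t\ge0$ we have $\dot z(t)=-F(x(\underline t))+\epsilon U_t$. For small $\beta$ and all $t$,*
$$\|x(t)\|\le C(1+\epsilon\Lambda_t),\qquad \Lambda_t=\sum_{i\ge0}e^{-\mu i/2}\sup_{s\in[t-i-1,\,t-i]}\|U_s\| .$$
*The law of $\Lambda_t$ does not depend on $t$ and has a Gaussian tail.*

The same change of variables applies to paths. The formula $\hat h=c_H^{-1/2}(i\omega)^{H-1/2}\hat v$ defines an isometry $v\mapsto h$ from $\mathcal H$ onto $L^2$. We call $h$ the *control*, so that $\mathcal S=\frac12\|h\|_2^2$. The averaged forcing $u=g*h$ satisfies $\dot u+u=v$. Therefore $z=x-u$ solves
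$$\dot z=-F(z+u)+u .\tag{6}$$

A convolution of two $L^2$ functions vanishes at $\pm\infty$. So, however long the memory of the noise, (6) is asymptotically the noiseless flow. This fact replaces the restart at a zero.

Say that a path *starts at rest at $a$* if $x=a$ and $h=0$ on some half-line $(-\infty,s]$.

**Lemma 2.**

a) *Every path satisfies $\|x\|_{C^H}\le C(1+\|h\|_2)$ and has limits $x(\pm\infty)\in\mathcal Z$.*

b) *If $x(-\infty)=a$, there are paths $x_j$ that start at rest at $a$, equal $x$ on $[1-j,\infty)$, and have controls $h_j\to h$ in $L^2$.*

c) *The costs $Q$ and $V$ are finite, and $V(a,\cdot)$ is continuous.*

Next we view the whole trajectory from a late time. Let $\Omega$ be the Polish space of continuous triples $(x,u,w):\mathbb R\to\mathbb R^{3d}$ with $w(0)=0$, under locally uniform convergence. It carries the continuous flow
$$\theta_t(x,u,w)=\big(x(t+\cdot),\,u(t+\cdot),\,w(t+\cdot)-w(t)\big).$$
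We identify a path with the triple $(x,g*h,\int_0^\cdot h)$, and a zero $a$ with $(a,0,0)$. For a random time $\sigma\ge0$ independent of the noise, put
$$Y=\theta_\sigma(x,\epsilon U,\epsilon W).$$

**Lemma 3.** *Suppose $\mathbb P(\sigma\le t)$ is negligible for each $t$. Then every sequence $\epsilon\to0$ has a subsequence along which $Y$ satisfies an LDP. Its rate $J$ is finite only on paths, and $J\ge\mathcal S$.*

In the next two lemmas, $\sigma$ is uniform on $[0,T_\epsilon]$ with $1/T_\epsilon$ negligible, and $J$ is any rate given by Lemma 3.

**Lemma 4.** *The rate $J$ is invariant under $\theta$, and every path satisfies*
$$J(x)=J(x(-\infty))+\mathcal S(x).$$
*The numbers $J(a)$, $a\in\mathcal Z$, are finite and have minimum zero.*

Only these finitely many numbers remain unknown. They are fixed by the observation that a trajectory enters a set of zeros as often as it leaves it.

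**Lemma 5.** *For every nonempty proper subset $A\subset\mathcal Z$,*
$$\min_{a\in A,\,b\notin A}\{J(a)+Q(a,b)\}=\min_{a\in A,\,b\notin A}\{J(b)+Q(b,a)\}.\tag{7}$$

## V. Applications

### A. SGD in a Double Well

Let $\phi:[0,\infty)\to\mathbb R$ have a Lipschitz derivative, with $\phi(0)=\phi'(0)=0$ and $\phi(1)=-1$. Suppose $\phi'<0$ on $(0,1)$, $\phi'>0$ on $(1,\infty)$, and $\liminf_{x\to\infty}\phi'(x)/x>0$. Consider SGD on
$$f(x)=\Delta_\pm\,\phi(|x|/\ell_\pm)\qquad\text{for }\pm x\ge0 .$$
The two wells have minima $a_\pm=\pm\ell_\pm$, depths $\Delta_\pm$, and curvatures proportional to $\Delta_\pm/\ell_\pm^2$. Put
$$G_\pm=\Delta_\pm\big(\Delta_\pm/\ell_\pm^2\big)^{2H-1}.$$

**Theorem 3.** *There are constants $0<v_1\le v_2<\infty$, depending only on $\phi$ and $H$, such that:*

a) *the exponent in Theorem 1 for the basin of $a_\pm$ is $v_1G_\pm$;*

b) *if $v_1G_+>v_2G_-$, the measure $\nu_\epsilon$ of Theorem 2 converges weakly to the point mass at $a_+$;*

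c) *if $H>1/2$, one may take $v_2=v_1$.*

Under LRD noise, the larger of $G_\pm$ therefore wins. An arbitrarily shallow well is selected if it is narrow enough, which is the reverse of the effect of heavy tails [7]. For $H<1/2$, a shallow well is selected if it is wide enough. This agrees with the preference of anticorrelated noise for flat minima reported in [23].

### B. Gradient Play in Potential Games

In a game with potential $\Phi$, noisy gradient play is (1) with $F=-\nabla\Phi$. Under Assumption 1, Theorem 2 gives the exponential order of the time spent near each equilibrium.

White noise selects the maximizers of $\Phi$ [3]. This rule fails for every $H\ne1/2$. Indeed, with $f$ as above, take $\Phi(x)=-f(x^{(1)})-\sum_{i>1}(x^{(i)})^2$ and apply Theorem 3 to the first player.

## VI. Conclusion & Future Work

Noise averaging extends the exit-time and long-run theorems of Freidlin and Wentzell to fractional noise. Our results identify exponents and leave the prefactors undetermined. Other open directions are state-dependent noise, non-Gaussian LRD noise, and operators with a continuum of zeros.

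## Appendix I. Proofs from Section IV

We use the contraction principle and three further standard results.

- **(G1)** For a centered Gaussian element $X$ of a separable Fréchet space, $\epsilon X$ satisfies an LDP with rate equal to half the squared Cameron–Martin norm [20]. For $(\epsilon U,\epsilon W)$, this rate is $\frac12\|h\|_2^2$ at $(g*h,\int_0^\cdot h)$ and infinite elsewhere.
- **(G2)** Let $N$ be an almost surely finite supremum of countably many centered jointly Gaussian variables with variances at most $s^2$. Then $\mathbb E N<\infty$ and $\mathbb P(N>\mathbb EN+t)\le e^{-t^2/(2s^2)}$ (Borell's inequality, see [20]).
- **(G3)** An exponentially tight sequence of laws on a Polish space has a subsequence that satisfies an LDP [19, Lemma 4.1.23].

### A. Proof for Lemma 1

The equation for $z$ follows from (2) and $dU=-U\,dt+dB$. Put $u^*(t)=\epsilon\sup_{[t-1,t]}\|U\|$. For small $\beta$, that equation gives
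$$\|z(t)-z(\underline t)\|\le C\beta\,(1+\|z(t)\|+u^*(t)).$$
Hence $\|\dot z+F(z)\|\le C(\beta+\beta\|z\|+u^*)$. By Assumption 1, for small $\beta$,
$$\tfrac{d}{dt}\|z\|^2\le-\mu\|z\|^2+C\,(1+u^*(t)^2).\tag{8}$$
Integrating from $z(0)=x_0-\epsilon U_0$ and taking square roots gives the bound. The claims on $\Lambda_t$ follow from stationarity and (G2). ∎

### B. Proof for Lemma 2

a) By (5), $\|u\|_{C^H}\le C\|h\|_2$. Inequality (8) holds for (6) with $\|u\|_\infty$ in place of $u^*$. Since $z$ is bounded on $\mathbb R$, we get $\|z\|_\infty+\|\dot z\|_\infty\le C(1+\|h\|_2)$. This proves the first claim.

As $t\to\infty$ we have $u(t)\to0$, so $\dot z+F(z)\to0$. Fix $c\notin f(\mathcal Z)$. At all large times with $f(z(t))=c$, the derivative of $f(z(t))$ is negative. So $f(z(t))$ eventually stops crossing $c$ upward. Such levels $c$ are dense, and hence $f(z(t))$ converges.

Every limit of translates $z(t_j+\cdot)$, $t_j\to\infty$, therefore solves $\dot y=-F(y)$ with $f(y)$ constant. It must be a zero of $F$. The limit set of $z$ is connected and $\mathcal Z$ is finite, so $z$ converges, and so does $x$. For $t\to-\infty$, reverse time and use $-F$ and $-f$.

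b) Let $\chi$ be the cutoff of Lemma 6. Put $\chi_j=\chi(\cdot+j)$ and $x_j=a+\chi_j(x-a)$. The forcing of $x_j$ is $\chi_jv+r_j$, where
$$r_j=\dot\chi_j(x-a)+F(x_j)-\chi_jF(x).$$
The function $r_j$ is supported in $[-j,1-j]$, is bounded in $C^H$, and tends to zero uniformly. By Lemma 6(a) and (b), $\chi_jv+r_j\to v$ in $\mathcal H$. By Lemma 6(c), $x_j$ starts at rest.

c) A smooth curve that equals a zero near each of $\pm\infty$ has a compactly supported Lipschitz forcing. So $Q$ and $V$ are finite by Lemma 6(a).

Let $y_j$ and $y_j'$ tend to $y$. Let $x_j$ be paths from $a$ with bounded action and $x_j(0)=y_j$. Take a smooth $\psi$ supported in $[-1,1]$ with $\psi(0)=1$. By part (a) and Lemma 6(a), adding $\psi\cdot(y_j'-y_j)$ to $x_j$ changes its forcing by $o(1)$ in $\mathcal H$. Choosing $y_j=y$ gives upper semicontinuity of $V(a,\cdot)$. Choosing $y_j'=y$ gives lower semicontinuity. ∎

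### C. Proof for Lemma 3

By Lemma 1 and (G2), the $C^{H/2}$ norm of $Y$ on $[-j,j]$ is at most $C_j(1+\epsilon N_j)$. Here $N_j$ has a Gaussian tail and a law that does not depend on $\epsilon$. The Arzelà–Ascoli theorem gives exponential tightness, and (G3) gives the subsequence.

Since $\beta\to0$, the same bound shows that for all $j$ and $\gamma>0$,
$$\mathbb P\Big(\sup_{|t-\sigma|\le j}\|x(t)-x(\underline t)\|>\gamma\Big)\ \text{ is negligible.}\tag{9}$$

Suppose $J(x,u,w)<\infty$. The last two components of $Y$ have the law of $(\epsilon U,\epsilon W)$. By (G1) and contraction, $w=\int_0^\cdot h$ and $u=g*h$ for some $h$ with $\frac12\|h\|_2^2\le J(x,u,w)$.

For $s<t$, consider the continuous functional
$$(x-u)(t)-(x-u)(s)+\int_s^t(F(x)-u).$$
By Lemma 1, (9), and the condition on $\sigma$, its norm at $Y$ exceeds any $\gamma>0$ with negligible probability. By the LDP lower bound, it vanishes wherever $J<\infty$. So (6) holds.

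Finally, Lemma 1 and the LDP lower bound give $J\ge R^2/C$ on $\{\|x(t)\|>R\}$, for all large $R$ and all $t$. So $x$ is bounded and is a path. ∎

### D. Proof for Lemma 4

The laws of $Y$ and $\theta_tY$ differ in total variation by at most $|t|/T_\epsilon$, which is negligible. They therefore have the same rate, so $J\circ\theta_t=J$.

Let $J^-$ be the rate of the restriction of $Y$ to $(-\infty,0]$. This restriction is independent of the third component of $Y$ on $[0,\infty)$, which is $\epsilon$ times a Brownian motion. The pair thus has rate $J^-+\frac12\int_0^\infty\|h\|^2$.

By uniqueness for (6), a path is determined by its past and its control. Since $J$ is finite only on paths, the contraction principle shows that $J$ equals the rate of the pair on every path. By invariance, for every path $x$ and every $s$,
$$J(x)=J^-(\theta_sx)+\tfrac12\int_s^\infty\|h\|^2 .\tag{10}$$
In particular, $J^-(a)=J(a)$ for each zero $a$.

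Let $a=x(-\infty)$. As $s\to-\infty$ we have $\theta_sx\to a$ in $\Omega$. Lower semicontinuity of $J^-$ in (10) gives $J(x)\ge J(a)+\mathcal S(x)$.

If $x$ starts at rest, (10) gives equality for very negative $s$. In general, the paths $x_j$ of Lemma 2(b) converge to $x$ in $\Omega$, so
$$J(x)\le\liminf_jJ(x_j)=J(a)+\mathcal S(x).$$

Since $J$ attains the value zero, $J(a)=0$ for some zero $a$. For any zero $b$, take a path $x$ from $a$ to $b$. Then $\theta_sx\to b$ as $s\to\infty$, so $J(b)\le J(x)<\infty$. ∎

### E. Proof for Lemma 5

Put $A'=\mathcal Z\setminus A$. Suppose (7) fails. Exchanging $A$ and $A'$ if necessary, choose $c$ strictly above its left side and strictly below its right side.

The set $K=\{J\le c\}$ is compact and invariant. By Lemma 4, it contains no path from $A'$ to $A$. It does contain a path $x^\circ$ from $A$ to $A'$ with $J(x^\circ)<c$.

By Lemma 7, $A$ and $A'$ have open neighborhoods $N$ and $N'$ in $\Omega$, with disjoint closures, such that no orbit in $K$ visits $\overline{N'}$ and later $\overline N$. Every orbit in $K$ converges to a zero. By compactness, there is $T$ such that every orbit in $K$ visits $N\cup N'$ during $[0,T]$. Enlarging $T$ and shifting $x^\circ$, we may assume that $x^\circ$ lies in the open set
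$$O=\{y:\ y\in N,\ \theta_Ty\in N'\}.$$

Let $E$ be the set of $y\in\Omega$ that satisfy at least one of the following:

1. $\theta_ty\notin N\cup N'$ for all $t\in[0,T]$;
2. $\theta_sy\in\overline{N'}$ and $\theta_ty\in\overline N$ for some $0\le s\le t\le2T$.

The set $E$ is closed and disjoint from $K$.

Take any $y\in\Omega$ and integers $j<j'$ with $\theta_{jT}y\in O$ and $\theta_{j'T}y\in O$. We claim that $\theta_{iT}y\in E$ for some $j<i\le j'$. Suppose not. The orbit is in $N'$ at time $(j+1)T$. By induction on $i$, each block $[iT,(i+1)T]$ with $j<i\le j'$ then contains a visit to $N'$ and none to $N$. This contradicts $\theta_{j'T}y\in N$.

So along any finite grid of spacing $T$, visits to $O$ outnumber visits to $E$ by at most one. Integrating over the offset of the grid gives
$$\mathbb P(Y\in O)\le\mathbb P(Y\in E)+T/T_\epsilon .$$
This contradicts the LDP, because $\inf_OJ<c\le\inf_EJ$ and $T/T_\epsilon$ is negligible. ∎

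## Appendix II. Proofs for Theorems 1, 2 and 3

For (1) we have $\epsilon^2\log\beta\to0$. We may therefore measure $\tau$ and the horizon in the time units of (2).

### A. Proof for Theorem 1

Fix $\gamma>0$.

*Lower bound.* Remove from $D$ the closed balls of radius $r$ around the zeros other than $a$, and call the result $D_r$. Choose $r$ so small that $D_r$ contains $a$ and the flow line from $x_0$. By Lemma 2(c), we may also require $V(a,y)\ge V_D-\gamma$ for all $y\notin D_r$. Let $\tau_r\le\tau$ be the exit time of $x(\cdot)$ from $D_r$.

By Grönwall's inequality, $\mathbb P(\tau_r\le t)\to0$ for each fixed $t$. So $\mathbb P(\tau_r\le t_\epsilon)\to0$ for some $t_\epsilon\to\infty$.

Apply Lemma 3 with any deterministic $\sigma\ge t_\epsilon$. On $\{\tau_r\in[\sigma,\sigma+1]\}$, the triple $Y$ lies in the closed set
$$\{x(s)\in\overline{D_r}\text{ for all }s\le0\}\cap\{x(s)\notin D_r\text{ for some }s\in[0,1]\}.$$
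A path in this set has $x(-\infty)=a$, so its action is at least $V_D-\gamma$. The choice of $\sigma$ and of the sequence $\epsilon\to0$ was arbitrary. Hence, for small $\epsilon$,
$$\sup_{t\ge t_\epsilon}\mathbb P(\tau_r\in[t,t+1])\le e^{-(V_D-2\gamma)/\epsilon^2}.$$
A union bound gives $\mathbb P(\tau\le e^{(V_D-3\gamma)/\epsilon^2})\to0$. This proves both lower bounds.

*Upper bound, step 1: escaping controls.* Let $p\in\overline D$. We claim there is a control $h$, vanishing on $(-\infty,0]$ and with $\frac12\|h\|_2^2<V_D+\gamma$, under which the solution of (6) from $z(0)=p$ has $z+u\notin\overline D$ at some time.

If the noiseless flow from $p$ leaves $\overline D$, take $h=0$. Otherwise it converges to a zero $b$, and either $b=a$ or $b\in\partial D$. The complement of $\overline D$ is dense in the complement of $D$, and $V(b,b)=0$. In both cases, Lemma 2(c) gives $y\notin\overline D$ with $V(b,y)<V_D+\gamma$. By Lemma 2(b), some path with action below $V_D+\gamma$ starts at rest at $b$ and visits $y$. Start its control once the flow from $p$ is close enough to $b$. Continuous dependence on the initial point proves the claim.

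By Grönwall's inequality, the solution stays outside $\overline D$ for a positive length of time, even after small changes of $p$ and $u$ and with a small mesh $\beta$. Let $R=2C$, with $C$ from Lemma 1. By compactness, there are $T\ge1$, $\rho\in(0,1]$, and finitely many such controls with the following property. For each $p\in\overline D$ with $\|p\|\le R$, one of these controls $h$ forces an exit within time $T$ whenever the averaged noise stays within $2\rho$ of $g*h$ and $\beta$ is small.

*Step 2: repeated trials.* Choose grid times $0=s_0<s_1<\cdots$ with gaps in $[T,T+1]$. Put
$$P^j_t=\int_{-\infty}^{s_j}g(t-r)\,dW_r,\qquad N_j=\Lambda_{s_j}+\sup_{t\in[s_j,s_j+T]}\|P_t^j\| .$$
Call trial $j$ *clean* if $\epsilon N_j\le\rho$. This event belongs to $\mathcal F_{s_j}$ and implies $\|x(s_j)\|\le R$.

The remainder $U-P^j$ is independent of $\mathcal F_{s_j}$. By (G1) and step 1, a clean trial begun before $\tau$ ends in an exit with conditional probability at least $q=e^{-(V_D+2\gamma)/\epsilon^2}$. With $\bar N_k=\frac1k\sum_{j<k}N_j$, it follows that
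$$\mathbb P(\tau>s_k)\le(1-q)^{k/2}+\mathbb P\big(\bar N_k>\rho/(2\epsilon)\big).\tag{11}$$

*Step 3: most trials are clean.* The variable $\bar N_k$ has bounded mean and is a supremum of Wiener integrals. Their largest standard deviation is the supremum of $\bar N_k$ when $dW$ is replaced by $h\,dt$ with $\|h\|_2=1$. By (5),
$$(|g|*\|h\|)(t)\le Ck^{-(1-H)/2}+\|g\|_2\,\|h\|_{L^2[t-\sqrt k,\,t]} .$$
For each term in the definition of $N_j$, the resulting windows overlap $O(\sqrt k)$ times as $j$ varies. By Cauchy–Schwarz, the standard deviation is at most $Ck^{-\kappa}$, where $\kappa=\min\{(1-H)/2,1/4\}$.

By (G2), the last term of (11) is at most $e^{-k^{2\kappa}}$ for small $\epsilon$. Summing (11) over $k$ gives $\mathbb E[\tau]\le C/q$. This and Markov's inequality prove both upper bounds. ∎

### B. Proof for Theorem 2

Let $T_\epsilon$ be the horizon and let $\sigma$ be uniform on $[0,T_\epsilon]$. By Lemmas 4, 5 and 8, every subsequential rate of $Y$ equals
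$$J(x)=m(x(-\infty))+\mathcal S(x)$$
on paths, and is infinite elsewhere. Since this does not depend on the subsequence, $Y$ satisfies the LDP with rate $J$.

By contraction, $x(\sigma)$ satisfies an LDP with rate $\inf\{J(x):x(0)=y\}=I(y)$. By (9), so does $x(\underline\sigma)$, whose law is $\nu_\epsilon$. ∎

### C. Proof for Theorem 3

a) Let $v_1$ be the infimum of $\frac12\|v\|_{\mathcal H}^2$ over forcings under which $\dot x=-\phi'(x)+v$ has a nonnegative solution on $(-\infty,0]$ with $x(-\infty)=1$ and $x(0)=0$.

A small action makes $\|u\|_\infty$ small, and (6) then traps $z$ near the minimum. So $v_1>0$. For the same reason, $V(a_+,y)>0$ whenever $y\ne a_+$.

Put $\lambda=\Delta/\ell^2$. The substitution $x\mapsto\ell x(\lambda\,\cdot)$ transfers a solution to a well of depth $\Delta$ and width $\ell$. It replaces $v$ by $\ell\lambda v(\lambda\,\cdot)$, which multiplies the action by $\ell^2\lambda^{2H}=\Delta\lambda^{2H-1}$. Every such solution extends to a path, by (8). Stopping at the first visit to $0$ now proves (a).

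b) Let $v_2$ be the action, for $\phi$, of a fixed smooth monotone curve from $1$ to $0$ that is constant outside a bounded interval. Then
$$q_\pm:=\min\{Q(a_\pm,0),\,Q(a_\pm,a_\mp)\}\in[v_1G_\pm,\,v_2G_\pm].$$
The noiseless flow gives $Q(0,a_\pm)=0$. Listing the trees on three points yields $M(a_\pm)=q_\mp$ and $M(0)\ge q_++q_-$.

If $v_1G_+>v_2G_-$, then $q_+>q_-$, so $m$ vanishes only at $a_+$. Hence $I$ vanishes only at $a_+$, and the LDP proves (b).

c) By Lemma 2(b), there is a path $x$ that starts at rest at $a_-$, has $x(0)=0$, and has action arbitrarily close to $v_1G_-$. For $H>1/2$, its forcing is a positive multiple of $\int(t-r)_+^{H-3/2}h(r)\,dr$.

Replace $h$ by $|h|$. The action is unchanged. The forcing does not decrease, and it is strictly positive for $t>0$. By the scalar comparison principle, the new path is nonnegative at time $0$ and positive afterwards. It then dominates a flow line that converges to $a_+$, so it converges to $a_+$ by Lemma 2(a).

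Thus $q_-=v_1G_-$, and by symmetry $q_+=v_1G_+$. ∎

## Appendix III. Auxiliary Lemmas

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

**Lemma 6.**

a) *Compactly supported $C^H$ functions lie in $\mathcal H$. If such functions $r_j$ are supported in intervals of length $2$, are bounded in $C^H$, and tend to zero uniformly, then $\|r_j\|_{\mathcal H}\to0$.*

b) *Multiplication by $\chi(\cdot+j)$ is bounded on $\mathcal H$, uniformly in $j$. Moreover, $\chi(\cdot+j)v\to v$ as $j\to\infty$ for every $v\in\mathcal H$.*

c) *If $v\in\mathcal H$ vanishes on a left half-line, its control vanishes on a left half-line.*

*Proof.* a) For $H\le1/2$, splitting the Fourier integral at $|\omega|=1$ gives $\|r\|_{\mathcal H}\le C(\|r\|_{L^1}+\|r\|_2)$. For $H>1/2$, Plancherel's identity gives
$$\|r\|_{\mathcal H}^2=C\iint\|r(t)-r(s)\|^2\,|t-s|^{-2H}\,ds\,dt .$$
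The integrand is at most $C\min\{1,|t-s|^{-2H}\}$, and it vanishes unless $s$ or $t$ is in the support. Translate the supports to one interval and apply dominated convergence.

b) The Hilbert transform is bounded on $L^2(|\omega|^\alpha d\omega)$ for $|\alpha|<1$ [21]. Taking $\alpha=2H-1$, multiplication by the indicator of a half-line is bounded on $\mathcal H$. The function $\chi(\cdot+j)$ is an average of such indicators, which gives the uniform bound. The convergence is immediate on the dense subspace $C_c^\infty$.

c) For $v\in C_c^\infty$, the control is a multiple of $\int(t-r)_+^{1/2-H}\dot v(r)\,dr$. It vanishes to the left of the support of $v$. In general $v=\chi(\cdot+j)v$ for some $j$. By (b), $v$ is then a limit of $C_c^\infty$ functions supported in $[-j,\infty)$. ∎

**Lemma 7.** *Let $K\subset\Omega$ be a compact invariant set of paths with bounded action. Partition $\mathcal Z$ into $A$ and $A'$, and suppose no path in $K$ goes from $A'$ to $A$. Then there is $r>0$ such that no orbit in $K$ comes within distance $r$ of $A'$ and later within distance $r$ of $A$, in a fixed metric on $\Omega$.*

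*Proof.* The functions $z=x-u$ of paths in $K$ stay in one closed ball and have speed at most some $C_1$. Let $\kappa(r)>0$ be the minimum of $\langle\nabla f,F\rangle$ over the points of that ball at distance at least $r$ from $\mathcal Z$.

Choose $r_1$ so that the zeros are more than $4r_1$ apart, and put $\Delta=\kappa(r_1)r_1/(2C_1)$. Choose $r_0<r_1$ so that $|f-f(a)|<\Delta/2$ on the closed $r_0$-ball around each zero $a$.

A *passage* is a time interval during which $z$ travels from one of these balls to a different one without meeting any of them in between. A passage lasts at least $r_1/C_1$. Its duration is also bounded above uniformly on $K$. Otherwise, a limit of shifted paths would avoid all the open balls, contradicting Lemma 2(a).

*The number of passages is bounded on $K$.* By (6), there is $\rho>0$ such that $\|u(t)\|\le\rho$ implies
$$\tfrac d{dt}f(z)\le-\langle\nabla f,F\rangle(z)+\kappa(r_0)/2 .$$
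Call a passage *quiet* if $\|u\|\le\rho$ throughout. On a quiet passage from $a$ to $b$, the value $f(z)$ decreases. It drops by at least $\Delta$ while $r_1\le\|z-a\|\le2r_1$. Hence $f(b)<f(a)$, and fewer than $|\mathcal Z|$ consecutive passages can be quiet.

By (5) and the bound on the action, there is $R$ such that $\|u(t)\|>\rho$ implies
$$\int_{t-R}^t\|h\|^2\ge\frac{\rho^2}{4\|g\|_2^2}.$$
Choose one such window for each passage that is not quiet. A point lies in at most $RC_1/r_1+2$ of these windows. Since $\|h\|_2$ is bounded, so is the number of such passages, and hence the total number of passages.

*Extracting a connection.* Suppose the lemma fails. Then there are $y_j\in K$ and $s_j<t_j$ such that $\theta_{s_j}y_j$ tends to a zero in $A'$ and $\theta_{t_j}y_j$ tends to a zero in $A$. The time from $s_j$ to the first passage in $[s_j,t_j]$ tends to infinity. So does the time from the last one to $t_j$.

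Pass to a subsequence along which the list of balls visited is constant and each gap between consecutive passages is bounded or tends to infinity. The unbounded gaps split the passages into clusters of bounded duration. Some cluster begins at the ball of a zero $b\in A'$ and ends at the ball of a zero $a\in A$.

Shift the start of this cluster to time $0$ and take a limit in $K$. At negative times the limit enters no open ball other than that of $b$. At large positive times it enters none other than that of $a$. By Lemma 2(a), it is a path from $b$ to $a$, which is a contradiction. ∎

**Lemma 8.** *The vector $m$ in (4) is the only real vector with minimum zero that satisfies (7) for every $A$.*

This is a form of max-balancing [17]. We include the short proof.

*Proof.* Consider the continuous-time chain on $\mathcal Z$ with jump rates $e^{-\lambda Q(a,b)}$. By the Markov chain tree theorem [3, Ch. 6], its stationary probability at $a$ is proportional to the sum over $a$-trees of the product of their rates. The stationary flow out of $A$ equals the flow into $A$. Taking logarithms, dividing by $\lambda$, and letting $\lambda\to\infty$ shows that $m$ satisfies (7).

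Let $m'$ be another solution, and let $A$ be the set where $m'-m$ attains its minimum $c$. Suppose $A\ne\mathcal Z$. Replacing $m$ by $m'$ changes the left side of (7) by exactly $c$ and the right side by more than $c$, which is impossible. So $m'-m$ is constant, and the normalization makes it zero. ∎
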